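# Restarted linesearch algorithm for equilibrium problems and fixed points of multivalued mappings with a locally stable solution in separable reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harbau and Ali gave a strongly convergent linesearch method for a pseudomonotone equilibrium problem and finitely many closed Bregman quasi asymptotically nonexpansive multivalued mappings. We show that, on a separable closed convex subset of a reflexive Banach space, the pseudomonotonicity and nonexpansiveness inequalities are needed only at one solution, and only in an unknown, arbitrarily small neighbourhood of it. A shrinking projection method with restarts then converges strongly to a common solution from every starting point. We allow countably many closed mappings and countably many bifunctions that are convex in the second variable and suitably continuous. The neighbourhood must be common to all of them, and the asymptotic constants must be known up to a common factor. For lower semicontinuous mappings, a variant converges to a solution which itself satisfies the local inequalities. Under the global hypotheses of Harbau and Ali, separability is not needed and the limit is the Bregman projection of the starting point. In our local setting, no deterministic method can dispense with separability, with the common neighbourhood, or with information on the asymptotic constants.

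**Keywords:** Equilibrium problem, local Minty solution, multivalued mapping, Bregman distance, linesearch, strong convergence.

**2010 AMS Subject Classification:** 47H09, 47J25, 65K15.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real reflexive Banach space $E$ with dual $E^*$. Given $g:C\times C\to\mathbb R$ vanishing on the diagonal, the equilibrium problem [5] asks for $p\in C$ with
$$g(p,y)\ge0\quad\text{for all }y\in C.$$
We write $EP(g)$ for its solution set, and $F(T)=\{p\in C:p\in Tp\}$ for the fixed point set of $T:C\to2^C$. Our subject is the approximation in norm of a point that solves several problems of these two kinds at once.

A standard tool is the shrinking projection method of Takahashi, Takeuchi and Kubota [16]. Eskandani et al. [8] treated pseudomonotone bifunctions in the geometry of a Bregman distance $D_f$, under a Lipschitz-type condition. Harbau and Ali [10] replaced that condition by a linesearch. From the linesearch point and the $n$-th powers of closed multivalued mappings $T_1,\dots,T_N$ they form a point $v_n$, and set
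$$C_{n+1}=\{q\in C_n:D_f(q,v_n)\le D_f(q,x_n)+\tau_n\},\qquad x_{n+1}=P^f_{C_{n+1}}x_1 .$$
Their main result [10, Theorem 3.3] states that $x_n\to P^f_\Omega x_1$, where $\Omega=EP(g)\cap\bigcap_iF(T_i)\neq\emptyset$. It rests on the inequalities
$$g(x,p)\le0,\qquad D_f(p,w)\le(1+k_{m,i})D_f(p,x)\quad(w\in T_i^mx),\tag{1}$$
where $k_{m,i}\to0$ as $m\to\infty$. These are required for every $p\in\Omega$ and every $x\in C$.

Other work weakens different hypotheses. Li and Liu [12] consider totally quasi-asymptotically nonexpansive multivalued mappings. Strodiot et al. [15] and Deng et al. [7] work in Hilbert space and require the first inequality in (1) for just one point $p$, called a Minty solution. Uba [18] treats countable families of mappings and monotone bifunctions. In all these results the inequalities must hold for **all** $x\in C$. Points satisfying the first inequality only for nearby $x$, called local Minty solutions, appear in existence theory [2, 4]. We know of no earlier theorem for the present problem that derives strong convergence from an arbitrary starting point from such local information.

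In this paper we assume inequalities of type (1) for **one unknown point $p$ and for $x$ in one unknown neighbourhood of $p$**. We call such a point locally stable. Elsewhere the mappings are only closed, and the bifunctions satisfy only the convexity and continuity conditions (B1)–(B3) below. The solution set may then be nonconvex and disconnected. For a function $f$ satisfying condition (F) below, we prove the following.

1. If $C$ is separable and a locally stable point exists, Algorithm 1 converges strongly to a common solution from every starting point. Under the hypotheses of [10] it converges to $P^f_\Omega x_1$, without separability (Theorem 3.4 and Corollary 4.2).
2. If $C$ is separable and the mappings are also lower semicontinuous, Algorithm 2 restarts finitely often exactly when a locally stable point exists. It then converges to such a point (Theorem 3.5).
3. Separability, a neighbourhood common to all constraints, and some knowledge of the constants $k_{m,i}$ are each necessary for deterministic methods (Theorem 3.6).

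The method runs shrinking projections inside a bounded region. Without any monotonicity, such a run either becomes infeasible after finitely many steps or converges to a solution. A small region around a locally stable point never becomes infeasible, so it suffices to try regions in a suitable order.

Several ingredients are borrowed. The linesearch is adapted from [17, 7]. The use of nested sets to work with closedness instead of demiclosedness appears in [11, 3]. Infeasible cuts serve as a certificate that no Minty solution exists in [1]. Trying hypotheses in turn and discarding the refuted ones is Gold's identification by enumeration [9]. The impossibility proofs use resisting oracles in the sense of [13].

## 2. Preliminaries

For a differentiable convex function $f:E\to\mathbb R$ put
$$D_f(y,x)=f(y)-f(x)-\langle y-x,\nabla f(x)\rangle,\qquad v_f(x,t)=\inf\{D_f(y,x):\|y-x\|=t\}.$$
We assume throughout:

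**(F)** $f$ is convex and Fréchet differentiable, $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and $f$ is totally convex at each point [6], that is, $v_f(x,t)>0$ for all $x\in E$ and $t>0$.

Then $f$ is strictly convex. The gradient of a Fréchet differentiable convex function is norm-to-norm continuous [14, Proposition 2.8], so $D_f$ is continuous. Direct expansion gives
$$D_f(q,x)=D_f(q,y)+D_f(y,x)+\langle q-y,\nabla f(y)-\nabla f(x)\rangle.\tag{2}$$

**Lemma 2.1** Let $x\in E$.

(i) If $\|y-x\|\ge t>0$, then $D_f(y,x)\ge t^{-1}v_f(x,t)\|y-x\|$. Hence $D_f(\cdot,x)$ has bounded sublevel sets, and $D_f(y_n,x)\to0$ implies $y_n\to x$.

(ii) If $D_f(x,w_n)\to0$, then $w_n\to x$.

**Proof.** Part (i) holds because $D_f(\cdot,x)$ is convex and vanishes at $x$.

For (ii), put $d_n=\|\nabla f(w_n)-\nabla f(x)\|$. Expanding $D_f(x+h,w_n)\ge0$ by (2) gives
$$t\,d_n\le\sup_{\|h\|=t}D_f(x+h,x)+D_f(x,w_n)\qquad(t>0).$$
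The supremum is $o(t)$ as $t\to0$, so $d_n\to0$. Also,
$$D_f(w_n,x)\le D_f(w_n,x)+D_f(x,w_n)=\langle w_n-x,\nabla f(w_n)-\nabla f(x)\rangle\le d_n\|w_n-x\|.$$
By (i), $\|w_n-x\|\ge t$ therefore forces $d_n\ge t^{-1}v_f(x,t)$, which fails for large $n$. ∎

By reflexivity and strict convexity, $D_f(\cdot,u)$ has a unique minimizer $P^f_Ku$ on each nonempty closed convex set $K$. The next lemma is of a known type (compare [11]).

**Lemma 2.2** Let $C_1\supset C_2\supset\cdots$ be nonempty bounded closed convex sets. Then $C_\infty=\bigcap_nC_n\ne\emptyset$, and $P^f_{C_n}u\to P^f_{C_\infty}u$ in norm for every $u\in E$.

**Proof.** Weak compactness gives $C_\infty\neq\emptyset$. Put $x_n=P^f_{C_n}u$ and $x^*=P^f_{C_\infty}u$, so that $D_f(x_n,u)\le D_f(x^*,u)$. Every weak cluster point $q$ of $\{x_n\}$ lies in $C_\infty$ and satisfies $D_f(q,u)\le D_f(x^*,u)$. Hence $x_n\rightharpoonup x^*$. By (2),
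$$D_f(x_n,x^*)\le\langle x^*-x_n,\nabla f(x^*)-\nabla f(u)\rangle\to0,$$
and Lemma 2.1(i) applies. ∎

**Definition 2.3** Let $T:C\to2^C$ have nonempty values, as all mappings in this paper do. Put $T^1=T$ and $T^{m+1}x=\bigcup_{w\in T^mx}Tw$. We call $T$ *closed* if its graph is norm closed. We call it *lower semicontinuous* if, whenever $x_n\to x$ and $w\in Tx$, there are $w_n\in Tx_n$ with $w_n\to w$.

Our bifunctions $g:C\times C\to\mathbb R$ satisfy:

**(B1)** $g(x,x)=0$ for all $x\in C$;

**(B2)** $g(x,\cdot)$ is convex and continuous on $C$ for each $x\in C$;

**(B3)** if $x_n\to x$ in $C$ and $\{y_n\}\subset C$ is bounded, then $g(x_n,y_n)-g(x,y_n)\to0$.

Conditions (B2) and (B3) imply that $g$ is jointly norm continuous.

From now on, $g_1,g_2,\dots$ satisfy (B1)–(B3), the mappings $T_1,T_2,\dots$ are closed, and
$$\Omega=\bigcap_{i\ge1}\big(EP(g_i)\cap F(T_i)\big).$$
Finite families are included by repeating a member. We are given numbers $k_{m,i}\ge0$ with $\lim_{m}k_{m,i}=0$ for each $i$, and a nondecreasing function $\zeta:[0,\infty)\to[1,\infty)$.

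**Definition 2.4** Let $0<\delta\le\infty$ and $M,m_0\ge1$. A point $p\in C$ is *$\delta$-stable with constants $M,m_0$* if, for every $i$ and every $x\in C$ with $\|x-p\|<\delta$,

**(S1)** $g_i(x,p)\le0$;

**(S2)** $D_f(p,w)\le D_f(p,x)+Mk_{m,i}\,\zeta(D_f(p,x))$ for all $m\ge m_0$ and $w\in T_i^mx$.

The point is *locally stable* if this holds for some $\delta,M,m_0$. It is *globally stable* if one can take $\delta=\infty$.

With $\zeta(t)=1+t$, the inequalities (1) imply (S1) and (S2). Other choices of $\zeta$ cover totally quasi-asymptotically nonexpansive mappings. For finite families, $\delta$, $M$ and $m_0$ may depend on $i$, since common values can then be chosen.

**Remark 1** A locally stable point $p$ belongs to $\Omega$. Indeed, for $y\in C$ and $z=p+t(y-p)$ with small $t>0$,
$$0=g_i(z,z)\le(1-t)g_i(z,p)+tg_i(z,y)\le tg_i(z,y).$$
Dividing by $t$ and letting $t\to0$ gives $g_i(p,y)\ge0$. Next, if $w_0=p$ and $w_{m+1}\in T_iw_m$, then $w_m\to p$ by (S2) and Lemma 2.1(ii). Closedness gives $p\in T_ip$.

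## 3. Main Results

Fix a starting point $u\in C$. For $R=1,2,\dots$ put
$$L_R=\{q\in C:D_f(q,u)\le R\},\qquad \rho_R=\max\{1,R/v_f(u,1)\},$$
$$\Lambda_R(x)=R+D_f(u,x)+\rho_R\|\nabla f(x)-\nabla f(u)\|.$$
The set $L_R$ is closed and convex and contains $u$. By Lemma 2.1(i), $\|q-u\|\le\rho_R$ on $L_R$. The function $\Lambda_R$ is continuous, and (2) gives
$$D_f(q,x)\le\Lambda_R(x)\qquad(q\in L_R,\ x\in E).\tag{3}$$

Let $B_1,B_2,\dots$ be closed balls in $E$. **If $C$ is separable, we fix a dense sequence $\{a_j\}$ in $C$ and let the $B_j$ enumerate all balls with centre in this sequence and radius in $\{1,\frac12,\frac13,\dots\}$.** Otherwise the balls are arbitrary. Consider the list
$$L_1,\ L_1\cap B_1;\quad L_2,\ L_2\cap B_1,\ L_2\cap B_2;\quad\dots;\quad L_R,\ L_R\cap B_1,\ \dots,\ L_R\cap B_R;\quad\dots$$
Its nonempty entries, in this order, are called *regions*. An entry of the $R$-th block has *level* $R$.

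**Algorithm 1**

**Step 0:** Choose $\alpha,\sigma\in(0,1)$, $\eta>0$, and a sequence $\{i_n\}$ in which every positive integer occurs infinitely often. Let the current region $K$ be the first region. Set $C_1=K$ and $n=1$.

**Step 1:** Let $R$ be the level of $K$, let $i=i_n$, and compute $x_n=P^f_{C_n}u$. (Thus $x_1=u$.)

**Step 2:** Compute $y_n=\operatorname{argmin}_{y\in C}\{\eta g_i(x_n,y)+D_f(y,x_n)\}$.

**Step 3:** Let $l_n$ be the least positive integer $l$ for which $z=x_n+\sigma^l(y_n-x_n)$ satisfies
$$\|z-x_n\|\le1/R,\qquad g_i(z,y_n)\le\alpha g_i(x_n,y_n).\tag{4}$$
Call the resulting point $z_n$.

**Step 4:** Choose $s_n\in T_i^nx_n$ and $s_n'\in T_is_n$. Put $\tau_n=R\max\{k_{n,i},k_{n+1,i}\}\,\zeta(\Lambda_R(x_n))$.

**Step 5:** Let $Q_n$ be the set of $q\in C_n$ such that
$$g_i(z_n,q)\le0,\qquad \max\{D_f(q,s_n),D_f(q,s_n')\}\le D_f(q,x_n)+\tau_n.\tag{5}$$

**Step 6:** If $Q_n\ne\emptyset$, set $C_{n+1}=Q_n$. Otherwise *restart*: replace $K$ by the next region and set $C_{n+1}=K$. Increase $n$ by one and return to Step 1.

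The difference $D_f(q,s)-D_f(q,x)$ is affine and continuous in $q$. Hence every $C_n$ is nonempty, bounded, closed and convex. The algorithm uses none of $\Omega$, $\delta$, $M$, $m_0$. We first show that Steps 2 and 3 are well defined.

**Lemma 3.1** Let $g$ satisfy (B1)–(B3). For $x\in C$ put $\Phi_x(y)=\eta g(x,y)+D_f(y,x)$.

(i) $\Phi_x$ has a unique minimizer $Y(x)$ on $C$. If $Y(x)=x$, then $x\in EP(g)$. Otherwise $g(x,Y(x))<0$.

(ii) $Y$ is norm continuous.

(iii) The linesearch in Step 3 terminates.

**Proof.** (i) The function $g(x,\cdot)$ has a continuous affine minorant on $C$. So $\Phi_x$ is coercive, continuous and strictly convex, and has a unique minimizer $\bar y=Y(x)$. For $y\in C$, compare $\bar y$ with $\bar y+t(y-\bar y)$, use convexity of $g(x,\cdot)$, and let $t\downarrow0$. This gives
$$0\le\eta\big(g(x,y)-g(x,\bar y)\big)+\langle y-\bar y,\nabla f(\bar y)-\nabla f(x)\rangle.$$
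If $\bar y=x$, this says that $x\in EP(g)$. In general, (2) turns it into
$$\Phi_x(y)\ge\Phi_x(\bar y)+D_f(y,\bar y)\qquad(y\in C).\tag{6}$$
If $\bar y\ne x$, then $\Phi_x(\bar y)\le\Phi_x(x)=0$ gives $\eta g(x,\bar y)\le-D_f(\bar y,x)<0$.

(ii) Let $\xi_n\to x$ in $C$. By (B3), (2) and continuity of $\nabla f$, we have $\Phi_{\xi_n}(v_n)-\Phi_x(v_n)\to0$ for every bounded sequence $\{v_n\}\subset C$. Suppose that $\|Y(\xi_n)-\bar y\|\ge t>0$ along a subsequence. Let $v_n$ be the point of the segment from $\bar y$ to $Y(\xi_n)$ at distance $t$ from $\bar y$. Convexity gives $\Phi_{\xi_n}(v_n)\le\Phi_{\xi_n}(\bar y)$, so $\Phi_x(v_n)\le\Phi_x(\bar y)+o(1)$. But (6) gives $\Phi_x(v_n)\ge\Phi_x(\bar y)+v_f(x,t)$, a contradiction.

(iii) If $y_n=x_n$, then $l=1$ works. Otherwise $g_i(x_n,y_n)<\alpha g_i(x_n,y_n)$ by (i), and continuity gives (4) for all large $l$. ∎

The next lemma uses no stability assumption. It shows that a wrongly chosen region cannot produce a false limit.

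**Lemma 3.2** Suppose that Algorithm 1 restarts only finitely often, and that no restart occurs at iterations $n\ge n_0$. Then $\{x_n\}$ converges strongly to $x^*=P^f_{C_\infty}u$, where $C_\infty=\bigcap_{n\ge n_0}C_n$. Moreover, $x^*\in\Omega$.

**Proof.** Convergence follows from Lemma 2.2. For $n\ge n_0$ the level $R$ is constant, and $q=x^*$ satisfies (5). Fix $i$, and let $n$ run through the indices $n\ge n_0$ with $i_n=i$.

Since $\{\Lambda_R(x_n)\}$ is bounded, $\tau_n\to0$. By (5), both $D_f(x^*,s_n)$ and $D_f(x^*,s_n')$ tend to $0$. Lemma 2.1(ii) gives $s_n\to x^*$ and $s_n'\to x^*$. Since $s_n'\in T_is_n$ and $T_i$ is closed, $x^*\in F(T_i)$.

Suppose that $x^*\notin EP(g_i)$. By Lemma 3.1, $y_n\to y^*$ for some $y^*$ with $g_i(x^*,y^*)<0$. Choose $l\ge1$ with
$$\sigma^l\|y^*-x^*\|<1/R,\qquad g_i\big(x^*+\sigma^l(y^*-x^*),y^*\big)<\alpha g_i(x^*,y^*).$$
By continuity, this $l$ satisfies (4) for all large $n$, so $\{l_n\}$ is bounded. Pass to a subsequence on which $\sigma^{l_n}$ equals a constant $t\in(0,1)$. Then $z_n\to z^*=(1-t)x^*+ty^*$. Taking limits in (4) and (5) gives
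$$g_i(z^*,y^*)\le\alpha g_i(x^*,y^*)<0,\qquad g_i(z^*,x^*)\le0.$$
Therefore
$$0=g_i(z^*,z^*)\le(1-t)g_i(z^*,x^*)+tg_i(z^*,y^*)<0,$$
which is impossible. As $i$ was arbitrary, $x^*\in\Omega$. ∎

**Lemma 3.3** Let $p$ be $\delta$-stable with constants $M,m_0$. Let $K\ni p$ be a region of level $R\ge\max\{M,m_0\}$ such that
$$\|x-p\|<\delta\quad\text{whenever }x\in C\text{ and }\operatorname{dist}(x,K)\le1/R.\tag{7}$$
If $K$ becomes the current region, then $p\in C_n$ from then on, and there is no further restart.

**Proof.** Suppose that $K$ is current at iteration $n$ and that $p\in C_n$. Each of $L_1,\dots,L_{R-1}$ has used at least one iteration, so $n\ge R\ge m_0$. We have $x_n\in K$ and $\|z_n-x_n\|\le1/R$. By (7), both $x_n$ and $z_n$ are at distance less than $\delta$ from $p$.

Now (S1) gives $g_i(z_n,p)\le0$. Apply (S2) to $s_n\in T_i^nx_n$ and to $s_n'\in T_i^{n+1}x_n$. Together with (3) and $M\le R$, this gives the second inequality in (5) for $q=p$. Thus $p\in Q_n=C_{n+1}$, and induction finishes the proof. ∎

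We can now prove the main theorem.

**Theorem 3.4** Let $C$ be a nonempty closed convex subset of a real reflexive Banach space, and let $f$ satisfy (F). For $i\ge1$, let $g_i$ satisfy (B1)–(B3) and let $T_i:C\to2^C$ be closed. Let $\{x_n\}$ be generated by Algorithm 1 from any $u\in C$, with any choices in Step 4.

(i) If $C$ is separable and a locally stable point exists, then there are only finitely many restarts, and $\{x_n\}$ converges strongly to a point $x^*\in\Omega$.

(ii) If a globally stable point exists, the same conclusion holds without separability.

(iii) If $\Omega\ne\emptyset$ and every point of $\Omega$ is globally stable with $M=m_0=1$, then $x^*$ is the unique minimizer of $D_f(\cdot,u)$ on $\Omega$. Separability is not needed here either.

**Proof.** If there were infinitely many restarts, every region would become current at some time. By Lemma 3.2, parts (i) and (ii) therefore follow once we exhibit a region to which Lemma 3.3 applies.

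(i) Let $p$ be $\delta$-stable with constants $M,m_0$, where $\delta<\infty$. Choose $j$ with $p\in B_j$ and $\operatorname{diam}B_j<\delta/2$. Choose an integer
$$R\ge\max\{j,\,M,\,m_0,\,D_f(p,u),\,2/\delta\}.$$
Then $K=L_R\cap B_j$ is a region of level $R$ containing $p$. It satisfies (7) because $1/R+\operatorname{diam}B_j<\delta$.

(ii) Let $p$ be globally stable. Take $K=L_R$ with $R\ge\max\{M,m_0,D_f(p,u)\}$. Condition (7) is automatic.

(iii) By (ii) there is a last region, say of level $R$, and $x^*\in\Omega\cap L_R$. The region $L_R$ heads the $R$-th block, so it was current at some time. Lemma 3.3 applies to this region and to every point of the nonempty set $\Omega\cap L_R$. Hence $L_R$ is itself the last region, and $\Omega\cap L_R\subset C_\infty$.

Since $x^*=P^f_{C_\infty}u$, it is the unique minimizer of $D_f(\cdot,u)$ on $\Omega\cap L_R$. Every $q\in\Omega\setminus L_R$ has $D_f(q,u)>R\ge D_f(x^*,u)$. ∎

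**Remark 2** All the cuts can be made half-spaces in the setting of [10]. Suppose that $g_i$ is norm continuous on $\triangle\times\triangle$ and convex in its second variable there, where $\triangle\supset C$ is open and convex. The first inequality in (5) may then be replaced by
$$g_i(z_n,x_n)+\langle q-x_n,w_n\rangle\le0,\qquad w_n\in\partial_2g_i(z_n,x_n).$$
This inequality is weaker, so Lemma 3.3 remains true. In Lemma 3.2, $g_i$ is bounded near $(z^*,x^*)$, so $\{w_n\}$ is bounded along the chosen subsequence. Again $g_i(z^*,x^*)\le0$.

The limit in Theorem 3.4(i) may be an unstable solution. Additional cuts exclude this.

**Algorithm 2** Let $C$ be separable. Proceed as in Algorithm 1, but in Step 5 also require
$$g_i(a_j,q)\le0,\qquad D_f(q,w)\le D_f(q,a_j)+Rk_{m,i}\,\zeta(\Lambda_R(a_j))\quad\text{for all }w\in T_i^ma_j,\tag{8}$$
for all $i,j\le n$ and $R\le m\le n$ such that $\operatorname{dist}(a_j,K)\le1/R$.

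For single-valued or finite-valued mappings, (8) adds finitely many constraints at each iteration.

**Theorem 3.5** In the setting of Theorem 3.4, let $C$ be separable and let each $T_i$ also be lower semicontinuous. Then Algorithm 2 restarts only finitely often if and only if a locally stable point exists. In that case $\{x_n\}$ converges strongly to a locally stable point of $\Omega$.

**Proof.** The sets $C_n$ are still closed and convex, so Lemma 3.2 holds unchanged. In the situation of Lemma 3.3, the point $p$ satisfies (8), by (7), (S1), (S2) and (3). Thus Lemma 3.3 also holds. As in Theorem 3.4(i), a locally stable point forces finitely many restarts.

Conversely, suppose that there is a last region $K$, of level $R$. By Lemma 3.2, $x_n\to x^*\in\Omega\cap K$. Choose $\delta\in(0,1/R]$ such that $\Lambda_R\le\Lambda_R(x^*)+1$ on $U=\{x\in C:\|x-x^*\|<\delta\}$. Put $M=R\,\zeta(\Lambda_R(x^*)+1)$.

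Each $a_j\in U$ has $\operatorname{dist}(a_j,K)\le1/R$, so it occurs in (8) for all large $n$. Since $x^*\in C_\infty$, we obtain
$$g_i(x,x^*)\le0,\qquad D_f(x^*,w)\le D_f(x^*,x)+Mk_{m,i}\quad(w\in T_i^mx)\tag{9}$$
for all $i$, all $m\ge R$, and all $x=a_j\in U$.

These points are dense in $U$. Each $T_i^m$ is lower semicontinuous, by induction on $m$, and $g_i$ and $D_f$ are continuous. Hence (9) holds for every $x\in U$. Since $\zeta\ge1$, the point $x^*$ is $\delta$-stable with constants $M$ and $m_0=R$. ∎

We next show that three restrictions in Theorem 3.4(i) cannot be removed by changing the algorithm. It suffices to take $g_i=0$.

A *method* is a deterministic rule of the following kind. At step $n$ it uses the earlier answers to select an index $i$ and a query point $c_n\in C$. It is told the set $T_ic_n$, and then outputs a point $x_n\in C$. Outputs may be repeated, so any finite number of evaluations per iterate is allowed. A method *solves* a class of problems if, for each problem in the class, $\{x_n\}$ converges strongly to a point of $\Omega$.

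**Theorem 3.6** No method solves any one of the following classes.

(i) *Separability.* Here $C$ is any fixed nonseparable closed convex set. The class consists of the pairs of Lipschitz mappings $T_1,T_2:C\to C$ which are both identically equal to some $p\in C$ on a neighbourhood of $p$.

(ii) *Common neighbourhood.* Here $C=\mathbb R$. The class consists of the sequences of continuous mappings $T_i:\mathbb R\to\mathbb R$ for which there is a point $p$ such that each $T_i$ is the identity on a neighbourhood of $p$ depending on $i$.

(iii) *Asymptotic constants.* Here $C=\mathbb R$. The class consists of the closed mappings $T:\mathbb R\to2^{\mathbb R}$ having a fixed point $p$ and a neighbourhood $U$ of $p$ such that $\sup\{|w-p|:x\in U,\ w\in T^mx\}\to0$.

In (i), $p$ is locally stable with $k_{m,i}=0$. In (ii), the same is true for each $T_i$ separately. In (iii), with $f(x)=x^2/2$, the point $p$ is locally stable for some null sequence $\{k_m\}$, which the method is not given. Part (iii) uses the additive slack in (S2) and makes no claim about the purely multiplicative inequality in (1).

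**Proof.** (i) For some $r>0$, the set $C$ contains uncountably many points at mutual distances at least $4r$. Take $a\ne b$ in $C$, and run the method on $T_1\equiv a$, $T_2\equiv b$. There are only countably many queries and outputs. Hence one of the separated points, say $p$, is at distance at least $2r$ from all of them. Put
$$\lambda(x)=\max\{0,\min\{1,2-\|x-p\|/r\}\},$$
$$T_1x=\lambda(x)p+(1-\lambda(x))a,\qquad T_2x=\lambda(x)p+(1-\lambda(x))b.$$
This pair belongs to the class and produces the same run. The equality $T_1x=T_2x$ forces $\lambda(x)=1$, so $\Omega=\{p\}$. All outputs are at distance at least $2r$ from $p$.

(ii) Suppose that a method solves the class. Write $T_ix=x+\varphi_i(x)$. We construct nondegenerate compact intervals $J_j$, indices $\iota_0<\iota_1<\cdots$, and problems $P_j$ with the following property:

> In $P_j$, we have $\varphi_{\iota_j}=\operatorname{dist}(\cdot,J_j)$, and every other $\varphi_i$ vanishes on $J_j\cup J_{j-1}$.

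Such a problem belongs to the class and has $\Omega=J_j$. Start with $J_{-1}=[2,3]$, $J_0=[0,1]$, $\iota_0=1$, and $\varphi_i=0$ for $i>1$.

Given $P_j$, there is a step $n_j$, later than $n_{j-1}$ if $j\ge1$, at which the output is within $1/4$ of $J_j$. Choose $J_{j+1}\subset\operatorname{int}J_{j-1}$ containing none of the first $n_j$ query points. Choose $\iota_{j+1}>\iota_j$ larger than every index queried in these steps. Obtain $P_{j+1}$ by two changes:

- set $\varphi_{\iota_{j+1}}=\operatorname{dist}(\cdot,J_{j+1})$;
- multiply $\varphi_{\iota_j}$ by a continuous function which vanishes on $J_{j+1}$ and equals $1$ at the first $n_j$ query points.

The stated property is preserved, and $P_{j+1}$ gives the same first $n_j$ answers as $P_j$.

Each $\varphi_i$ is changed at most twice, so there is a limit problem $P_\infty$. It gives the same first $n_j$ answers as $P_j$, for every $j$. In $P_\infty$, the function $\varphi_{\iota_j}$ vanishes on $J_j\cup J_{j+1}$, and the functions with other indices are zero. A point $p\in\bigcap_lJ_{2l}$ is interior to every $J_{2l}$, so every $\varphi_i$ vanishes near $p$. Thus $P_\infty$ belongs to the class. But its outputs $x_{n_j}$ lie alternately within $1/4$ of $[0,1]$ and of $[2,3]$, a contradiction.

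(iii) In each of the two *sites* $[0,1]$ and $[2,3]$ we build sets $H_0,H_1,\dots$ with $H_{n+1}\subset\operatorname{int}H_n$. Each $H_n$ is a union of two disjoint nondegenerate compact intervals of length at most $2^{-n}$. The passage from $H_n$ to $H_{n+1}$ is a *hold* if each interval of $H_n$ contains one interval of $H_{n+1}$. Otherwise it is a *merge*.

On the layer $H_n\setminus H_{n+1}$, let $t(x)$ be the midpoint of an interval of $H_{n+1}$. For a hold, use the one lying in the interval of $H_n$ that does not contain $x$. For a merge, use the left one. On the outer layer, the complement of the two sets $H_0$, let $t$ be a constant interior point of one of them.

Then $t$ is bounded and is defined except at no more than four points. Let the graph of $T$ be the closure of the graph of $t$. This mapping is closed and has nonempty values.

On each layer, $t$ takes finitely many values, none in the closure of that layer. So a fixed point of $T$ must be a limit of points $\xi_l$ from deeper and deeper layers of one site, with $t(\xi_l)-\xi_l\to0$. There are two cases.

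- Suppose that the site merges only finitely often. Then, for some $N$, $t$ sends points of either interval of $H_N$ into the other one. The site contains no fixed point.
- Suppose that it merges infinitely often. Then the sets $H_n$ shrink to a point $p$. Since $t$ maps the points of $H_n$ into a compact subset of $\operatorname{int}H_{n+1}$, we have $T(\operatorname{int}H_n)\subset\operatorname{int}H_{n+1}$. Hence $Tp=\{p\}$ and $T^m(\operatorname{int}H_0)\subset H_m$. So $T$ belongs to the class.

We now build the sets while the method runs. After the query $c_n$, choose $H_n$ at both sites so that $c_n\notin H_n$. This is possible for either type of passage. It determines $t$ near $c_n$, and hence the answer $Tc_n$.

Merge at the first site and hold at the second until a new output lies within $1/4$ of the first site. Then exchange the roles of the sites, and continue in this way. If some phase never ends, $T$ belongs to the class and its only fixed point is in the merging site, which the outputs eventually avoid by a margin of $1/4$. If every phase ends, both sites merge infinitely often. Then $T$ belongs to the class and the outputs diverge. ∎

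## 4. Application

Let $\mathcal A:C\to E^*$ be norm continuous, and put $g(x,y)=\langle y-x,\mathcal Ax\rangle$. Then $EP(g)$ is the solution set $VI(\mathcal A,C)$ of the variational inequality. Conditions (B1) and (B2) are clear. Condition (B3) follows from
$$g(x_n,y_n)-g(x,y_n)=\langle y_n-x_n,\mathcal Ax_n-\mathcal Ax\rangle+\langle x-x_n,\mathcal Ax\rangle .$$
In this section we take $\zeta(t)=1+t$.

**Theorem 4.1** Let $C$ be separable, let $f$ satisfy (F), let $\mathcal A$ be norm continuous, and let $T_1,\dots,T_N$ be closed. Put $\Omega=VI(\mathcal A,C)\cap\bigcap_{i=1}^NF(T_i)$. Suppose that some $p\in\Omega$ has a neighbourhood $U$ in $C$ such that
$$\langle x-p,\mathcal Ax\rangle\ge0,\qquad D_f(p,w)\le(1+k_{m,i})D_f(p,x)$$
for all $x\in U$, $i\le N$, $m\ge1$ and $w\in T_i^mx$. (The first inequality holds if $\mathcal A$ is pseudomonotone on $U$.)

(i) Algorithm 1 converges strongly to a point of $\Omega$ from every starting point.

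(ii) If the $T_i$ are lower semicontinuous, Algorithm 2 converges strongly to a point $x^*\in\Omega$ with $\langle x-x^*,\mathcal Ax\rangle\ge0$ for all $x\in C$ near $x^*$. If also $\mathcal A=\nabla\varphi$ for a $C^1$ function $\varphi$, then $x^*$ is a local minimizer of $\varphi$ on $C$.

**Proof.** The point $p$ is locally stable, so Theorems 3.4(i) and 3.5 apply. For the last assertion, note that for $x\in C$ near $x^*$,
$$\varphi(x)-\varphi(x^*)=\int_0^1\big\langle x-x^*,\mathcal A(x^*+t(x-x^*))\big\rangle\,dt\ge0.\qquad∎$$

We now return to the setting of Harbau and Ali.

**Corollary 4.2** Let $f:E\to\mathbb R$ be Legendre, uniformly Fréchet differentiable, strongly coercive, totally convex and bounded on bounded sets. Let $g$ vanish on the diagonal, be convex in its second variable, and be jointly weakly sequentially continuous on $C\times C$. Let $T_1,\dots,T_N$ be closed, and suppose that $\Omega=EP(g)\cap\bigcap_iF(T_i)\ne\emptyset$.

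(i) If (1) holds for all $p\in\Omega$ and all $x\in C$, as it does in [10, Theorem 3.3], then Algorithm 1 converges strongly to $P^f_\Omega x_1$.

(ii) If $C$ is separable and (1) holds for one $p\in\Omega$ and all $x\in C$ near $p$, then Algorithm 1 converges strongly to a point of $\Omega$.

**Proof.** Conditions (F), (B1) and (B2) hold. To check (B3), let $x_n\to x$ and let $\{y_n\}\subset C$ be bounded. Every subsequence has a further subsequence with $y_n\rightharpoonup y\in C$. Along it, both $g(x_n,y_n)$ and $g(x,y_n)$ tend to $g(x,y)$. Now apply parts (iii) and (i) of Theorem 3.4. ∎

**Example 4.3** Let $C=E=\ell^2$ and $f=\frac12\|\cdot\|^2$. With $S$ the right shift, put
$$\mathcal Ax=(1-\|x\|^2)x,\qquad Tx=\{Sx,\ \|x\|^2x\}.$$
The mapping $T$ is closed and lower semicontinuous. The set $\Omega$ is the union of $\{0\}$ and the unit sphere.

Both global hypotheses fail. There is no Minty solution, since $g(x,p)>0$ whenever $\|x\|>\max\{1,\|p\|\}$. Also $T$ is not quasi asymptotically nonexpansive, since $T^mx$ contains a vector of norm $\|x\|^{3^m}$.

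Nevertheless, $0$ is $1$-stable with $k_m=0$. No unit vector $p$ is locally stable, because $g(tp,p)=t(1-t)(1-t^2)>0$ for $0<t<1$. Hence Algorithm 1 converges strongly to a point of $\Omega$, and Algorithm 2 converges strongly to $0$, from every starting point.

**Remark 3** We close by comparing these results with earlier ones and recording their limits.

1. Corollary 4.2(i) gives the conclusion of [10, Theorem 3.3] for our algorithm. The proof in [10] uses three conditions that are absent from its statement. They are finiteness of $\sup_{q\in\Omega}D_f(q,x_n)$, a quadratic modulus of convexity for $f$ [10, Remark 2], and a uniform Lipschitz condition which forces each $T_i$ to be single-valued. None is used here.

2. With $T_i$ the identity, Theorem 3.4(ii) covers the hypotheses of Deng et al. [7, Theorem 2]. In separable spaces, Theorem 3.4(i) replaces their Minty solution by a local one. Uba [18] needs less continuity of the bifunctions than we do, but assumes them monotone on all of $C$. His localized theorem concerns the conditions on the Bregman generator, not those on the bifunctions and mappings.

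3. Under local hypotheses, the limit need not be the given stable point or the solution nearest to $u$. The algorithms must also decide whether the convex set $Q_n$ is empty.

4. We claim no rate of convergence, and some exhaustive search is unavoidable. Suppose that $C$ contains $\nu\ge2$ points at mutual distances at least $4r$. The proof of Theorem 3.6(i) shows that every method needs, in the worst case, at least $\nu/2$ steps to produce an output at distance less than $2r$ from $\Omega$.
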